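\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Sm}{S_{\max}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}
\pagestyle{plain}

\title{On the Optimal Tradeoff among Regret, Fairness, and Complexity for Combinatorial Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial multi-armed bandit with fairness constraints, a learner pulls a feasible subset of at most $\Sm$ out of $N$ arms in each round and owes every arm a minimum average reward. The family $\mc S$ of feasible subsets is often too large to search in every round, so Wu, Ji, and Li proposed evaluating only $M$ random subsets per round. Their regret bound over $T$ rounds is multiplied by $K=|\mc S|/M$, which can be exponential in $N$, and the round after which they guarantee zero fairness violation grows with $T$. We show that the cost of low complexity is only additive. With the same random picks and the same order of work per round, our algorithm has regret $\tO(\sqrt{N\Sm T}+\Sm K)$. Its cumulative fairness violation is zero after $\tO(K/\delta+1/\delta^2)$ rounds, independently of $T$, where $\delta$ is the slack in the constraints. Without slack, the same regret is achievable with violation $\tO(K+\sqrt T)$. We prove that all three bounds are optimal in the worst case up to logarithmic factors, among algorithms that play only subsets they have picked.
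\end{abstract}

\section{Introduction}

A Combinatorial Multi-Armed Bandit (CMAB) with fairness constraints models a scheduler that serves several users at once, does not know their service quality, and has promised each a minimum throughput. The arms may be wireless links, for example, and the feasible subsets (or super arms) the sets of links that do not interfere. The standard solution is the pessimistic-optimistic algorithm \cite{li2019,liu2021}. It weights each arm by a virtual queue-length and an Upper Confidence Bound (UCB) estimate, and plays the heaviest feasible subset. For a general family $\mc S$ of feasible subsets, this takes $|\mc S|$ evaluations per round.

Wu, Ji, and Li \cite{wu2025} removed this search with the pick-and-compare (PC) method of Tassiulas \cite{tassiulas1998}. Their Low-Complexity Fair Learning (LCFL) algorithm compares the previous subset with $M$ random ones. A given subset is then picked once in $K\triangleq|\mc S|/M$ rounds on average. For $K\ge2$, their regret bound \cite[Proposition 1]{wu2025} has terms of order $K\sqrt{N\Sm T}$ and $K^2NT/\eta$, where $\eta$ is the weight of the UCB estimates. Their zero violation point \cite[Proposition 2]{wu2025} is at least of order $K\eta/\delta^2$, where $\delta$ is the slack in the constraints. So the regret bound is informative only when $T\gg K^2$, and tuning it to grow as $\sqrt T$ makes the zero violation point grow with $T$. This raises the question of how much regret and fairness must really be given up when only $M$ subsets are examined per round.

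To our knowledge, \cite{wu2025} gives the best published answer. Other works on constrained CMAB use linear programming \cite{liu2022} or online convex optimization \cite{chen2025}, and do not limit access to $\mc S$. The low-complexity learning algorithms of \cite{kang2021,park2022} have no fairness constraints. Neither do those of Kim, Vojnovi\'c, and Oh \cite{kim2025}, which need only $O(N\log\log T)$ exact maximizations over $\mc S$ but use each answer at once. On the optimization side, Assadi et al.\ \cite{assadi2022} solve known linear programs to accuracy $\epsilon$ in $\tO(1/\epsilon)$ passes over a stream by storing exponential weights implicitly. We use the same representation. In our setting, however, the subsets arrive at random and with repetitions, the program is unknown, and every iterate has to be played.

Our contributions are as follows.

$\bullet$ We design the Shortlist-based Fair Learning (SFL) algorithm (cf.\ Algorithm~\ref{alg:sfl}). It evaluates $M$ random subsets and performs $O(MN)$ operations per round, as LCFL does. It keeps at most $2L$ subsets between rounds, for a parameter $L$, and does not need to know $T$.

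$\bullet$ We bound its regret by $O(\sqrt{N\Sm T\log(2NT)})+\tO(\Sm K+NK/L)$ (cf.\ Proposition~\ref{prop:regret}). The leading term depends on neither $M$ nor $|\mc S|$.

$\bullet$ We show that its zero violation point is $\tO(K/\delta+K/(L\delta^2))$ (cf.\ Proposition~\ref{prop:violation}). Thus $L=1$ already gives an additive cost in regret together with a zero violation point that is free of $T$.

$\bullet$ We prove lower bounds that allow unlimited memory and computation (cf.\ Proposition~\ref{prop:lower}). With $L\le\lceil1/\delta\rceil$, SFL meets them simultaneously up to logarithmic factors (cf.\ Theorem~\ref{thm:main}).

\emph{Note on Notation}: Vectors are in bold, $\ip{\cdot}{\cdot}$ is the inner product, and logarithms are natural. The symbols $\tO$ and $\wt\Omega$ hide factors polylogarithmic in $N$, $|\mc S|$, and $T$. In bounds on the zero violation point, the inverse slack takes the place of $T$. Observe that $\log|\mc S|\le\log(MT)$ whenever $K\le T$.

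\section{System Model}

We use the model of \cite{wu2025}. There are $N$ arms. The reward vectors $\mb X(t)\in\{0,1\}^N$, $t=0,1,\ldots$, are independent and identically distributed (i.i.d.) with unknown mean $\bs\mu$. Rewards of different arms in one round may be dependent. In round $t$ the learner plays $\mb S(t)\in\mc S\subseteq\{0,1\}^N$ and observes $X_n(t)$ for each $n$ with $S_n(t)=1$. The largest feasible subset has $\Sm\ge1$ arms.

Arm $n$ requires an average reward of $\lambda_n>0$. A randomized stationary policy pulls the arms with frequencies $\mb x\in\mathrm{conv}(\mc S)$. For $\epsilon\ge0$, let
\begin{align}
\OPT(\epsilon)\triangleq\max_{\mb x\in\mathrm{conv}(\mc S)}\ &\ip{\bs\mu}{\mb x}\label{eq:lp}\\
\text{s.t.}\quad&\mu_nx_n\ge\lambda_n+\epsilon,\ \forall n.\nonumber
\end{align}
We assume that \eqref{eq:lp} is feasible for $\epsilon=\delta$. In \cite{wu2025} the slack $\delta$ is positive; we also allow $\delta=0$. For $0\le\epsilon\le\delta$, define
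\begin{align*}
\Reg_\epsilon(T)&\triangleq T\,\OPT(\epsilon)-\sum_{t=0}^{T-1}\bE\big[\ip{\bs\mu}{\mb S(t)}\big],\\
\Vio_n(T)&\triangleq\sum_{t=0}^{T-1}\big(\lambda_n-\bE[S_n(t)X_n(t)]\big).
\end{align*}
The regret in \cite{wu2025} is $\Reg(T)\triangleq\Reg_\delta(T)$, which is at most $\Reg_\epsilon(T)$. A \emph{zero violation point} is a round $t_0$ such that $\Vio_n(T)\le0$ for all $n$ and all $T\ge t_0$.

In each round the learner receives a fresh, uniformly random collection $\mc R_M(t)$ of $M$ distinct feasible subsets. An \emph{$M$-pick algorithm} is one that always plays a member of $\mc R_M(0)\cup\cdots\cup\mc R_M(t)$. Both LCFL and our algorithm are of this kind.

The collection $\mc R_M(t)$ can be turned into $M$ independent uniform \emph{picks} as follows. Order it at random. If $j$ distinct subsets have been output so far in the round, repeat a uniformly chosen one of them with probability $j/|\mc S|$, and otherwise output the next unused member. Each output is uniform on $\mc S$ given the earlier ones.

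\section{Algorithm Design}

LCFL tracks the maximizer of a weight that moves in every round, although it needs about $K$ rounds to find that maximizer. We instead work in \emph{frames} of $F=\tO(K)$ rounds and hold a weight vector $\bs\theta$ fixed during each frame. The picks of a frame are used to draw a \emph{shortlist} of $L$ samples from the Gibbs distribution
\begin{equation}
q_{\bs\theta}(\mb S)\triangleq\frac{e^{\ip{\bs\theta}{\mb S}}}{\sum_{\mb S'\in\mc S}e^{\ip{\bs\theta}{\mb S'}}},
\end{equation}
which is familiar from CSMA scheduling \cite{jiang2010}. The shortlist is played in the next frame. Unlike the maximizer, $q_{\bs\theta}$ changes gradually with $\bs\theta$.

Running $L$ separate samplers would multiply the work by $L$. Algorithm~\ref{alg:pc} obtains all $L$ samples from one scan. It combines exponential races \cite{maddison2016} with bottom-$k$ sampling \cite{cohen2007}; see also \cite{qi2020}. The time at which a subset is first picked serves as its random perturbation, so repeated picks do no harm. All exponential variables below are independent.

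\begin{algorithm}[ht]
\caption{Pick-and-Compare Sampler with weight $\bs\theta$}
\label{alg:pc}
Start with an empty table and a clock $c=0$.

\textbf{Pick.} In each of the first $F/2$ rounds of the frame, process the $M$ picks in turn. For a pick $\mb R$, increase $c$ by an exponential variable of rate $|\mc S|$. If $\mb R$ is not in the table, insert it with key $c\,e^{-\ip{\bs\theta}{\mb R}}$.

\textbf{Compare.} Whenever the table has $L+1$ entries, delete the one with the largest key.

\textbf{Draw.} In each of the next $L$ rounds, append to the shortlist the entry $\mb S$ with the smallest key. Keep $\mb S$ in the table, and increase its key by an exponential variable of rate $e^{\ip{\bs\theta}{\mb S}}$.
\end{algorithm}

The parameters of SFL are $\epsilon\in[0,\delta]$ and an integer $1\le L\le\lceil K\rceil$. Time is divided into \emph{epochs} of lengths $1,2,4,\ldots$, and each epoch starts from scratch. In an epoch of length $\tau$, set
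\begin{equation}\label{eq:param}
\begin{aligned}
\ell&\triangleq\log(8N|\mc S|\tau^3),&\ell_0&\triangleq\log(8N\tau^2),\\
F&\triangleq2L\lceil K\ell/L\rceil,&J&\triangleq\lceil\tau/F\rceil,\\
\rho&\triangleq1+\sqrt{J/L},&B&\triangleq4\ell\rho.
\end{aligned}
\end{equation}
Then $2\le\ell_0\le\ell$ and $2\max\{K\ell,L\}\le F\le4K\ell$. The epoch has $J$ frames, of which the last may be cut short.

Let $H_{k,n}$ be the number of pulls of arm $n$ in the epoch before frame $k$, and let $\bar\mu_{k,n}$ be their mean reward. The UCB estimate is
\begin{equation}\label{eq:ucb}
w_{k,n}\triangleq\min\Big\{\bar\mu_{k,n}+\sqrt{\ell_0/(2H_{k,n})},\,1\Big\},
\end{equation}
with $w_{k,n}=1$ if $H_{k,n}=0$.

A virtual queue $Q_n$, which may be negative, records the reward owed to arm $n$, measured in frames. The algorithm predicts the queues one frame ahead by supposing that the last pull frequencies $\mb z$ will be repeated. It then favors the arms with the largest predicted queues. The strength $\Lambda$ of this preference doubles whenever a queue becomes long.

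\begin{algorithm}[ht]
\caption{Shortlist-based Fair Learning (\textbf{SFL}), one epoch}
\label{alg:sfl}
Set $\Lambda=\Sm/B$ and $\bs\theta=\mb Q=\mb z=\mb 0$. In frame $k=1,\ldots,J$:
\begin{enumerate}
\item Compute $\mb w_k$ by \eqref{eq:ucb}. For all $n$, set
\begin{align*}
\wt Q_{k,n}&=Q_n+\lambda_n+\epsilon-w_{k,n}z_n,\\
y_{k,n}&=e^{\wt Q_{k,n}/\rho}\Big/\Big(1+\textstyle\sum_{j=1}^Ne^{\wt Q_{k,j}/\rho}\Big),\\
\theta_n&\leftarrow\theta_n+\frac{w_{k,n}(1+\Lambda y_{k,n})}{\Sm+\Lambda}.
\end{align*}
\item Run Algorithm~\ref{alg:pc} with $\bs\theta$ to obtain a shortlist $\mc C_k$. Meanwhile, play each entry of $\mc C_{k-1}$ for $F/L$ rounds. In frame $1$, play the first pick of each round.
\item Let $\wh{\mb x}_k$ be the average of the $L$ entries of $\mc C_k$, and let $g_{k,n}=\lambda_n+\epsilon-w_{k,n}\wh x_{k,n}$. Set $\mb Q\leftarrow\mb Q+\mb g_k$ and $\mb z\leftarrow\wh{\mb x}_k$.
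\item If $\max_nQ_n\ge3B$, end the current \emph{stage}: double $\Lambda$ and reset $\bs\theta$, $\mb Q$, and $\mb z$ to $\mb 0$.
\end{enumerate}
\end{algorithm}

\section{Performance Analysis}

We first describe the obstacles to an additive bound and the lemmas that overcome them. We then bound the regret in Proposition~\ref{prop:regret} and the fairness violation in Proposition~\ref{prop:violation}, and give matching lower bounds in Proposition~\ref{prop:lower}.

There are three obstacles. First, the weights are updated only about $T/K$ times, so the usual drift argument loses $\sqrt{KT}$. Predicting the queues reduces this loss to $\tO(K+\sqrt{KT/L})$, through the cancellation known from optimistic learning in games \cite{rakhlin2013,wang2018}. Second, the Lagrange multipliers of \eqref{eq:lp} are a priori bounded only in terms of $\Sm/\delta$, and fixing $\Lambda$ at that size would multiply the cost in regret by $1/\delta$. Under our doubling rule, the extra reward of each stage pays for the next one. The fact that regret cannot be very negative then limits the number of stages; Sinha and Vaze \cite{sinha2024} use this fact in a similar way. Third, the UCB estimates are two frames old when they take effect, which could cost a full frame for each of the $N$ arms. We avoid this through the multiplicative stability of exponential weights, as in work on delayed feedback \cite{cesa2019}.

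We begin with the sampler. Real arithmetic, elementary functions, and random draws are counted as unit operations.

\begin{lemma}\label{lem:sampler}
If the scan in Algorithm~\ref{alg:pc} is extended, when necessary, until every subset has been picked, then the $L$ entries of the shortlist are i.i.d.\ with distribution $q_{\bs\theta}$. Moreover, in each round SFL evaluates the weights of at most $M$ subsets and performs $O(MN)$ operations. It keeps at most $2L$ distinct subsets between rounds.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sampler}.
\end{IEEEproof}

Fix an epoch of length $\tau$, and let $\mb x^*$ attain $\OPT(\epsilon)$. Only the shortlists of frames $k<J$ can be played, and from now on we consider only these frames. We analyze an \emph{idealized run}, in which each scan is extended as in Lemma~\ref{lem:sampler} by extra picks that take no time. The idealized and actual runs share their randomness, so they coincide unless some scan needs an extension.

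Let $\bs\theta_k$ be the weight used in frame $k$, let $q_k\triangleq q_{\bs\theta_k}$, and let $\mb x_k\triangleq\sum_{\mb S}q_k(\mb S)\mb S$. The history before frame $k$ determines $\mb w_k$, $\mb y_k$, and $q_k$. Given that history, $\wh{\mb x}_k$ is the average of $L$ i.i.d.\ samples from $q_k$. Put
\[
\xi_k\triangleq\sum_{n=1}^Ny_{k,n}w_{k,n}(x_{k,n}-\wh x_{k,n}).
\]

\begin{lemma}\label{lem:good}
There is an event $\mc G$ of probability at least $1-1/\tau$ on which the two runs coincide and, for all arms $n$ and all frames $k$ and $k'\le k$,
\begin{gather}
\mu_n\le w_{k,n}\le\mu_n+\sqrt{2\ell_0/H_{k,n}},\label{eq:g1}\\
|\wh x_{k,n}-x_{k,n}|\le\sqrt{\ell/(2L)},\label{eq:g2}\\
\wh x_{k,n}\le2x_{k,n}+\ell/L,\quad x_{k,n}\le2\wh x_{k,n}+2\ell/L,\label{eq:g3}\\
\xi_{k'}+\cdots+\xi_k\le\sqrt{J\ell/(2L)}.\label{eq:g4}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:good}.
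\end{IEEEproof}

The next lemma is the central estimate. It ties the reward collected in a stage to the queue-lengths.

\begin{lemma}\label{lem:stage}
Let $\mc I$ be an initial segment of the frames of a stage with parameter $\Lambda$, and put
\[
R\triangleq\sum_{k\in\mc I}\ip{\mb w_k}{\mb x^*-\mb x_k},\quad
V\triangleq\max\Big\{0,\max_n\sum_{k\in\mc I}g_{k,n}\Big\}.
\]
On $\mc G$, we have $R+\Lambda V\le\Sm\ell+\Lambda B$.
\end{lemma}
\begin{IEEEproof}
We use the Lyapunov function $\rho\log(1+\sum_ne^{Q_n/\rho})$. Because the queues are predicted, its second-order drift involves only $\wh{\mb x}_k-\wh{\mb x}_{k-1}$. Apart from sampling noise, this is controlled by the divergence between $q_k$ and $q_{k-1}$, which the Gibbs update contributes with a negative sign. The full proof is in Appendix~\ref{app:stage}.
\end{IEEEproof}

\begin{lemma}\label{lem:epoch}
On $\mc G$, the epoch has at most $2\ell$ stages. Moreover, for all $m<J$ and all $n$,
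\[
\sum_{k=1}^m\ip{\mb w_k}{\mb x^*-\mb x_k}\le3\Sm\ell^2,\qquad
\sum_{k=1}^mg_{k,n}\le26\ell^2\rho.
\]
\end{lemma}
\begin{IEEEproof}
In stage $i=0,1,\ldots$ we have $\Lambda B=2^i\Sm$. If the stage ends in step 4, then $V\ge3B$, and Lemma~\ref{lem:stage} gives
\begin{equation}\label{eq:surplus}
R\le\Sm\ell-2^{i+1}\Sm.
\end{equation}
Since $R\ge-\Sm J$, it follows that $2^{i+1}\le J+\ell\le e^\ell/2$, where we used $J\le e^\ell/8$ and $\ell\ge2$. So there are at most $\ell/\log2\le2\ell$ stages.

Let frame $m$ belong to stage $i$. Apply \eqref{eq:surplus} to the earlier stages, and apply Lemma~\ref{lem:stage} with $V\ge0$ to stage $i$. The first sum is then at most
\[
\Sm\big((i+1)\ell+2^i-(2^{i+1}-2)\big)\le\Sm(2\ell^2+1).
\]
Finally, $g_{k,n}\le\lambda_n+\epsilon\le1$, so each stage adds at most $3B+1\le13\ell\rho$ to the second sum.
\end{IEEEproof}

It remains to account for the error of the UCB estimates. Call a frame \emph{early} if it is one of the first two in its stage. On $\mc G$ there are at most $4\ell$ early frames. Let $A_{m,n}\triangleq F\sum_{k=1}^m\wh x_{k,n}$ be the number of pulls that the first $m$ shortlists give to arm $n$.

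\begin{lemma}\label{lem:learn}
On $\mc G$, for all $m<J$ and all $n$,
\begin{align*}
E_{m,n}&\triangleq F\sum_{k=1}^m(w_{k,n}-\mu_n)\wh x_{k,n}\\
&\le F\!\!\sum_{k\le m,\ k\ \mathrm{early}}\!\!\wh x_{k,n}+\frac{86F\ell}{L}+26\sqrt{\ell_0A_{m,n}}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

We can now bound the regret. Write $\ell_T\triangleq\log(8N|\mc S|T^3)$.

\begin{proposition}\label{prop:regret}
[Cumulative Regret] Under SFL with $0\le\epsilon\le\delta$ and $1\le L\le\lceil K\rceil$, for every $T\ge1$,
\begin{align*}
\Reg(T)\le\Reg_\epsilon(T)\le{}&89\sqrt{N\Sm T\log(8NT^2)}\\
&+12\Sm K\ell_T^4+\frac{172NK\ell_T^3}{L}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
The regret of an epoch consists of the optimization error in Lemma~\ref{lem:epoch}, the estimation error in Lemma~\ref{lem:learn}, and a sampling error of mean zero. The details are in Appendix~\ref{app:regret}.
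\end{IEEEproof}

\begin{remark}
The terms that involve $K$ grow only polylogarithmically with $T$, even for $L=1$. In \cite[Proposition 1]{wu2025} they are at least of order $K\sqrt{N\Sm T}$ for every $\eta$, provided $K\ge2$. Our bound also has no dependence on $\min_n\mu_n$, and for $\epsilon<\delta$ it holds against a stronger benchmark.
\end{remark}

\begin{proposition}\label{prop:violation}
[Zero Cumulative Fairness Violations] Under the same conditions, for every $T\ge1$ and every arm $n$,
\begin{equation}\label{eq:vio}
\Vio_n(T)\le200K\ell_T^4+212\sqrt{KT\ell_T^5/L}-\epsilon T.
\end{equation}
Hence, for $\epsilon>0$, there is a zero violation point
\[
t_0=O\Big(\Big(\frac K\epsilon+\frac{K}{L\epsilon^2}\Big)\log^5\frac{8N|\mc S|}{\epsilon}\Big),
\]
where the implied constant is absolute.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:violation}.
\end{IEEEproof}

One choice of $L$ makes both bounds optimal.

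\begin{theorem}\label{thm:main}
Let $0\le\epsilon\le\delta$ and $L=\lceil\min\{K,1/\epsilon\}\rceil$, where $1/0=\infty$. Under SFL, for every $T\ge1$,
\[
\Reg_\epsilon(T)=\tO\big(\sqrt{N\Sm T}+\Sm K\big).
\]
If $\epsilon>0$, there is a zero violation point $t_0=\tO(K/\epsilon+1/\epsilon^2)$. If $\epsilon=0$, then $\Vio_n(T)=\tO(K+\sqrt T)$ for all $n$.
\end{theorem}
\begin{IEEEproof}
We have $K/L\le1+K\epsilon$. Summing the constraints of \eqref{eq:lp} gives $N\epsilon\le\Sm$, so $NK/L\le N+\Sm K$. If $N\le\Sm T$, then $N\le\sqrt{N\Sm T}$. Otherwise the regret is trivially at most $\Sm T\le\sqrt{N\Sm T}$. The claims now follow from Propositions~\ref{prop:regret} and~\ref{prop:violation}.
\end{IEEEproof}

\begin{remark}
As in \cite{wu2025}, choosing $\epsilon>0$ requires a lower bound on $\delta$. Table I of \cite{wu2025} takes $\epsilon$ of order $T^{-1/3}$ and lists a zero violation point of $O(KT^{5/6})$. For that $\epsilon$, Theorem~\ref{thm:main} gives $\tO(KT^{1/3}+T^{2/3})$. For $\epsilon=0$ and a given horizon $T$, the two propositions show that the smaller value $L=\lceil\min\{K,N+T/K\}\rceil\le N+\sqrt T+1$ yields the same bounds as Theorem~\ref{thm:main}.
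\end{remark}

\begin{proposition}\label{prop:lower}
[Lower Bounds] Consider any $M$-pick algorithm. It may know $\mc S$, $\bs\lambda$, $\delta$, and $T$, and it may use unlimited memory and computation.
\begin{enumerate}
\item Let $N=2d\Sm$ for an integer $d\ge2$, let $2d\le|\mc S|\le d+\binom{N/2}{\Sm}$, and let $T\ge1$. There is an instance with these parameters and with some $\delta>0$ on which
\[
\Reg(T)\ge\tfrac1{100}\min\big\{\Sm T,\sqrt{N\Sm T}+\Sm K\big\}.
\]
\item Let $N\ge5$, $3\le|\mc S|\le3+2^{N-4}$, and $0<\delta\le1/200$. There are two instances with these parameters, differing only in the reward means, such that the following holds for every $T\ge1$. If $\Vio_n(T)\le0$ for all $n$ on both instances, then
\begin{equation}\label{eq:lower}
T\ge\max\Big\{\frac{\lfloor K/4\rfloor}{8\delta},\ \frac{10^{-5}}{\delta^2\log(1/\delta)}\Big\}.
\end{equation}
\end{enumerate}
\end{proposition}
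\begin{IEEEproof}
Part 1 adds the wait for a good subset to the block construction of Kveton et al.\ \cite{kveton2015}. Part 2 uses two nearly indistinguishable instances, together with a subset that is needed in one of them and unaffordable in the other. See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
Table~\ref{tab:tradeoff} summarizes the tradeoff. We draw three conclusions.
\begin{itemize}
\item[(1)] The minimax regret is $\min\{\Sm T,\sqrt{N\Sm T}+\Sm K\}$ up to logarithmic factors. So for $T\gg N/\Sm$, about $|\mc S|\sqrt{\Sm/(NT)}$ picks per round (and at least one) are necessary and sufficient to match exhaustive search.
\item[(2)] With $\epsilon=\delta$, the zero violation point $\tO(K/\delta+1/\delta^2)$ has the best possible dependence on $K$ and $\delta$, even among algorithms that ignore regret.
\item[(3)] The bound $\tO(K+\sqrt T)$ without slack is also optimal. Given $T$, take $\delta=c\min\{1,K/T+1/\sqrt{T\log(2T)}\}$, where the absolute constant $c$ is small enough that \eqref{eq:lower} fails. The requirements $\lambda_n+\delta$ are feasible in both instances. In one instance, some arm misses its requirement by more than $\delta T=\wt\Omega(\min\{T,K+\sqrt T\})$.
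\end{itemize}
These are worst-case statements. Part 1 of Proposition~\ref{prop:lower} uses a small $\delta$ and dependent arms, and part 2 uses $\Sm=N-2$. Particular instances may admit better bounds.
\end{remark}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm&Zero Violation Point&Regret&Picks&Stored Subsets\\\hline
LCFL \cite{wu2025}, $\eta=\sqrt T$&$\tO(K\sqrt T/\delta^2)$&$\tO(K^2\sqrt T)$&$M$&$1$\\\hline
LCFL \cite{wu2025}, $\eta=K\sqrt T$&$\tO(K^2\sqrt T/\delta^2)$&$\tO(K\sqrt T)$&$M$&$1$\\\hline
SFL, $L=1$&$\tO(K/\delta^2)$&$\tO(\sqrt{N\Sm T}+NK)$&$M$&$2$\\\hline
SFL, $L=\lceil\min\{K,1/\delta\}\rceil$&$\tO(K/\delta+1/\delta^2)$&$\tO(\sqrt{N\Sm T}+\Sm K)$&$M$&$\le2\lceil1/\delta\rceil$\\\hline
Any $M$-pick algorithm&$\wt\Omega(K/\delta+1/\delta^2)$&$\Omega(\sqrt{N\Sm T}+\Sm K)$&$M$&any\\\hline
\end{tabular}
\caption{Performance tradeoff for $\epsilon=\Theta(\delta)$ and $K=|\mc S|/M$, with regret capped at $\Sm T$. The LCFL rows are computed from Propositions 1 and 2 of \cite{wu2025} and omit factors polynomial in $N$ and $1/\min_n\mu_n$.}
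\label{tab:tradeoff}
\end{table*}

\section{Conclusion}

We determined, up to logarithmic factors, the worst-case cost of examining only $M$ random subsets per round in CMAB with fairness constraints. It is an additive $\Sm|\mc S|/M$ in the regret and an additive $|\mc S|/(M\delta)$ in the zero violation point. One algorithm attains both bounds with $O(MN)$ operations per round. Our results are theoretical, and we have not optimized the constants or the logarithmic factors. We leave open whether the optimal rates can be attained while storing only a constant number of subsets.

\appendices

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

Call the key that a subset receives when it is first picked its \emph{first key}. We claim that during the scan the table holds the $L$ subsets with the smallest first keys among those picked so far (or all of them, if there are fewer), each with its first key. A new subset clearly preserves this property. A repeated pick that is in the table is ignored. A repeated pick that is not in the table receives a key larger than its first key, since the clock increases. This key exceeds all $L$ keys in the table, so the pick is deleted at once. This proves the claim.

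The clock values form a Poisson process of rate $|\mc S|$ whose points carry i.i.d.\ uniform labels in $\mc S$. The points with different labels therefore form independent Poisson processes of rate $1$. Hence the first keys are independent, and that of $\mb S$ is exponential with rate $e^{\ip{\bs\theta}{\mb S}}$.

Extend the first key of each $\mb S$, by fresh exponential increments, to a Poisson process of rate $e^{\ip{\bs\theta}{\mb S}}$. In the superposition of these independent processes, the labels of successive points are i.i.d.\ with distribution $q_{\bs\theta}$. The first $L$ points can come only from the $L$ subsets with the smallest first keys. Once every subset has been picked, these subsets are the entries of the table. The draw step thus lists the labels of the first $L$ points.

Each pick needs one inner product. Store the table in a binary trie indexed by subset and in a balanced search tree ordered by key. A table operation then costs $O(N+\log L)=O(N)$, since $L\le|\mc S|\le2^N$. A draw, including its contribution to $\wh{\mb x}_k$, costs $O(N)$. So do the reward statistics of a round and the updates between frames. Between rounds, the only subsets kept are those in the table, to which the new shortlist refers, and those in the shortlist being played.

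\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

A scan has $MF/2\ge|\mc S|\ell$ picks. It therefore misses some subset with probability at most $|\mc S|e^{-\ell}$.

The decision in round $t$ is independent of $\mb X(t)$, so the successive observations of arm $n$ may be taken from an i.i.d.\ sequence with mean $\mu_n$. By Hoeffding's inequality, the mean of the first $h$ terms is within $\sqrt{\ell_0/(2h)}$ of $\mu_n$, except with probability $2e^{-\ell_0}$. A union bound over $n$ and $h\le\tau$ gives \eqref{eq:g1}, except with probability $2N\tau e^{-\ell_0}=1/(4\tau)$.

Given the history before frame $k$, the variable $Y=L\wh x_{k,n}$ is binomial with parameters $L$ and $p=x_{k,n}$. By Hoeffding's inequality, \eqref{eq:g2} fails with probability at most $2e^{-\ell}$. Also $\bE[e^Y]\le e^{2Lp}$ and $\bE[e^{-Y}]\le e^{-Lp/2}$. By Markov's inequality, each part of \eqref{eq:g3} fails with probability at most $e^{-\ell}$.

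For every $\mb S$ we have $\sum_ny_{k,n}w_{k,n}S_n\in[0,1]$. By Hoeffding's lemma, the conditional expectation of $e^{u\xi_k}$ is therefore at most $e^{u^2/(8L)}$ for every $u$. So a sum of at most $J$ consecutive $\xi_k$, with fixed endpoints, exceeds $r>0$ with probability at most $e^{-2Lr^2/J}$. Thus \eqref{eq:g4} fails with probability at most $e^{-\ell}$ for each pair $(k',k)$.

Since $J\le\tau$, the total probability of failure is at most
\[
\frac1{4\tau}+\big(J|\mc S|+4NJ+J^2\big)e^{-\ell}\le\frac1{4\tau}+\frac{3}{4\tau}=\frac1\tau.
\]

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

Renumber the frames in $\mc I$ as $1,\ldots,m$, and let $\mb Q_k=\sum_{j\le k}\mb g_j$. In accordance with the reset, put $\bs\theta_0=\mb Q_0=\wh{\mb x}_0=\mb0$ and let $q_0$ be uniform. Define
\begin{gather*}
D_k\triangleq\sum_{\mb S}q_k(\mb S)\log\frac{q_k(\mb S)}{q_{k-1}(\mb S)},\qquad D\triangleq\sum_{k=1}^mD_k\ge0,\\
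G\triangleq\sum_{k=1}^m\sum_{n=1}^Ny_{k,n}w_{k,n}(x^*_n-x_{k,n}).
\end{gather*}

We first consider the Gibbs update. Let $\Psi(\bs\theta)=\log\sum_{\mb S}e^{\ip{\bs\theta}{\mb S}}$ and $\mb u_k=\bs\theta_k-\bs\theta_{k-1}$. By the definition of $q_k$,
\[
D_k=\ip{\mb u_k}{\mb x_k}-\Psi(\bs\theta_k)+\Psi(\bs\theta_{k-1}).
\]
We have $\Psi(\bs\theta_0)=\log|\mc S|\le\ell$ and $\Psi(\bs\theta_m)\ge\max_{\mb S}\ip{\bs\theta_m}{\mb S}\ge\ip{\bs\theta_m}{\mb x^*}$. Summing over $k$ thus gives $\sum_k\ip{\mb u_k}{\mb x^*-\mb x_k}\le\ell-D$. After multiplying by $\Sm+\Lambda$, we obtain
\begin{equation}\label{eq:primal}
R+\Lambda G\le\Sm\ell+\Lambda(\ell-D).
\end{equation}

Next, we consider the queues. Let $\Phi(\mb v)=\rho\log(1+\sum_ne^{v_n/\rho})$, so that $\mb y_k=\nabla\Phi(\wt{\mb Q}_k)$. By convexity,
\begin{equation}\label{eq:d1}
\Phi(\wt{\mb Q}_k)-\Phi(\mb Q_{k-1})\le\ip{\mb y_k}{\wt{\mb Q}_k-\mb Q_{k-1}}.
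\end{equation}
The vector $\mb d=\mb Q_k-\wt{\mb Q}_k$ has entries $d_n=w_{k,n}(\wh x_{k-1,n}-\wh x_{k,n})$. Put $d_0=0$ and $y_{k,0}=1-\sum_{n\ge1}y_{k,n}$. By Hoeffding's lemma,
\begin{align}
\Phi(\mb Q_k)-\Phi(\wt{\mb Q}_k)&=\rho\log\sum_{n=0}^Ny_{k,n}e^{d_n/\rho}\nonumber\\
&\le\ip{\mb y_k}{\mb d}+\frac{\|\wh{\mb x}_k-\wh{\mb x}_{k-1}\|_\infty^2}{2\rho}.\label{eq:d2}
\end{align}
Add \eqref{eq:d1} and \eqref{eq:d2} and sum over $k$. Since $V\le\Phi(\mb Q_m)$ and $\Phi(\mb0)=\rho\log(N+1)\le\rho\ell$, we get
\begin{equation}\label{eq:dual}
V\le\rho\ell+\sum_{k=1}^m\ip{\mb y_k}{\mb g_k}+\frac1{2\rho}\sum_{k=1}^m\|\wh{\mb x}_k-\wh{\mb x}_{k-1}\|_\infty^2.
\end{equation}

By \eqref{eq:g1}, $\lambda_n+\epsilon\le\mu_nx^*_n\le w_{k,n}x^*_n$. Together with \eqref{eq:g4}, this gives
\begin{equation}\label{eq:first}
\sum_{k=1}^m\ip{\mb y_k}{\mb g_k}\le G+\sum_{k=1}^m\xi_k\le G+\frac{\ell(\rho-1)}2,
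\end{equation}
where we used $\sqrt{J/L}=\rho-1$ and $\ell\ge2$.

In the last sum of \eqref{eq:dual}, the term $k=1$ is at most $1$. For $k\ge2$,
\[
\|\wh{\mb x}_k-\wh{\mb x}_{k-1}\|_\infty^2
\stackrel{(a)}{\le}2\|\mb x_k-\mb x_{k-1}\|_\infty^2+\frac{4\ell}L
\stackrel{(b)}{\le}D_k+\frac{4\ell}L,
\]
where step $(a)$ uses \eqref{eq:g2}, and $(b)$ is Pinsker's inequality for the events $\{S_n=1\}$. As $\rho\ge1$ and $J/L\le\rho(\rho-1)$, the last term of \eqref{eq:dual} is at most $(1+D)/2+2\ell(\rho-1)$. Combining this with \eqref{eq:first},
\[
V\le G+\frac D2+\frac72\rho\ell-\frac52\ell+\frac12\le G+D+B-\ell.
\]
Multiplying by $\Lambda$ and adding \eqref{eq:primal} proves the lemma.

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

Let $k-1$ and $k$ be frames in the same stage. Since $\mb w_k\in[0,1]^N$ and $\sum_ny_{k,n}\le1$, we have $0\le\ip{\bs\theta_k-\bs\theta_{k-1}}{\mb S}\le1$ for all $\mb S\in\mc S$. Therefore $q_k(\mb S)\le e\,q_{k-1}(\mb S)$, and so $x_{k,n}\le e\,x_{k-1,n}$.

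Fix $n$, drop it from the notation, and put $h=F\ell/L$. If frame $k$ is not early, then frames $k-2$, $k-1$, and $k$ lie in one stage. Using both parts of \eqref{eq:g3},
\begin{align*}
\wh x_k+\wh x_{k-1}&\le2(e^2+e)x_{k-2}+2\ell/L\\
&\le41\wh x_{k-2}+43\ell/L.
\end{align*}
Hence $A_k\le42A_{k-2}+43h$. The first $k-2$ shortlists have been played before frame $k$, so $H_k\ge A_{k-2}$. If in addition $A_k\ge86h$, then $H_k\ge A_k/84$, and \eqref{eq:g1} gives
\begin{equation}\label{eq:width}
w_k-\mu\le13\sqrt{\ell_0/A_k}.
\end{equation}

We now split the sum that defines $E_m$ into three parts. For early frames we use $w_k-\mu\le1$, which gives the first term of the bound. Since $F\wh x_k=A_k-A_{k-1}$, the frames with $A_k<86h$ contribute at most $86h$ in total. By \eqref{eq:width}, the remaining frames contribute at most
\[
13\sqrt{\ell_0}\sum_{k\le m:\,A_k>0}\frac{A_k-A_{k-1}}{\sqrt{A_k}}\le26\sqrt{\ell_0A_m}.
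\]

\section{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

Consider the first $r\le\tau$ rounds of an epoch, numbered from $0$, and let $m=\max\{\lfloor r/F\rfloor-1,0\}$. Then $m<J$. The first $m$ shortlists are played in full during these rounds, and at most $2F$ other rounds remain. In the idealized run, let
\[
Z\triangleq F\sum_{k=1}^m\ip{\mb w_k}{\mb x_k-\wh{\mb x}_k}.
\]
Each term has conditional mean zero and $m$ is deterministic, so $\bE[Z]=0$. Also $|Z|\le\Sm\tau$.

Let $W\triangleq\sum_{t<r}\ip{\bs\mu}{\mb x^*-\mb S(t)}$, where $\mb S(t)$ refers to the actual run. On $\mc G$,
\begin{align*}
W-Z&\le2F\Sm+F\sum_{k=1}^m\ip{\bs\mu}{\mb x^*-\wh{\mb x}_k}-Z\\
&\stackrel{(a)}{\le}2F\Sm+F\sum_{k=1}^m\ip{\mb w_k}{\mb x^*-\mb x_k}+\sum_{n=1}^NE_{m,n}\\
&\stackrel{(b)}{\le}F\Sm(2+3\ell^2+4\ell)+\frac{86NF\ell}{L}\\
&\qquad+26\sqrt{N\Sm\tau\ell_0},
\end{align*}
where step $(a)$ uses $\ip{\bs\mu}{\mb x^*}\le\ip{\mb w_k}{\mb x^*}$. Step $(b)$ uses Lemmas~\ref{lem:epoch} and~\ref{lem:learn}, the bound $\sum_n\wh x_{k,n}\le\Sm$ for each of the at most $4\ell$ early frames, and the Cauchy--Schwarz inequality with $\sum_nA_{m,n}\le\Sm\tau$.

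Outside $\mc G$ we have $W-Z\le2\Sm\tau$. This adds at most $2\Sm\le F\Sm$ to the expectation. Since $3\ell^2+4\ell+3\le6\ell^2$ and $F\le4K\ell$,
\[
\bE[W]\le26\sqrt{N\Sm\tau\ell_0}+24\Sm K\ell^3+\frac{344NK\ell^2}{L}.
\]

Every epoch that meets the first $T$ rounds has $\tau\le T$. There are at most $1+\log_2T\le\ell_T/2$ such epochs, and their values of $\sqrt\tau$ sum to at most $(2+\sqrt2)\sqrt T$. Summing over them proves the proposition.

\section{Proof of Proposition~\ref{prop:violation}}\label{app:violation}

Take $r$ and $m$ as in Appendix~\ref{app:regret}, and let $U\triangleq\sum_{t<r}(\lambda_n+\epsilon-\mu_nS_n(t))$. On $\mc G$, Lemmas~\ref{lem:epoch} and~\ref{lem:learn} give
\begin{align*}
U&\le2F+F\sum_{k=1}^mg_{k,n}+E_{m,n}\\
&\le2F+26F\rho\ell^2+90F\ell+26\sqrt{\ell\tau}.
\end{align*}
Outside $\mc G$ we have $U\le\tau$, which adds at most $1$ to the expectation. From $J\le\tau/F+1$ we get $F\rho\le2F+\sqrt{F\tau/L}$. Therefore
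\begin{align*}
\bE[U]&\le F(52\ell^2+90\ell+3)+26\ell^2\sqrt{F\tau/L}+26\sqrt{\ell\tau}\\
&\le400K\ell^3+62\sqrt{K\tau\ell^5/L},
\end{align*}
where the last step uses $\ell\ge2$, $F\le4K\ell$, and $L\le2K$. Since $\bE[S_n(t)X_n(t)]=\mu_n\bE[S_n(t)]$, summing over the epochs as before gives \eqref{eq:vio}.

For $\epsilon>0$, put $a=K/\epsilon+K/(L\epsilon^2)$. If $T\ge424^2a\ell_T^5$, each positive term in \eqref{eq:vio} is at most $\epsilon T/2$. Now $1\le a\le2|\mc S|/\epsilon^2$, and $T/\ell_T^5$ is increasing once $\ell_T\ge15$. So this condition holds for all $T\ge Ca\log^5(8N|\mc S|/\epsilon)$, where $C$ is an absolute constant.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

By a union bound, a fixed subset has been picked by round $t$ with probability at most $(t+1)/K$. This also bounds the probability that it is played in round $t$.

\emph{Part 1.} Divide the arms into $2d$ blocks of size $\Sm$. Let $\mc S$ consist of these blocks and $|\mc S|-2d$ further subsets of size $\Sm$, each contained in the union of the last $d$ blocks. The arms in that union have mean $1/4$. All arms in block $i\le d$ share one Bernoulli reward with mean $m_i\ge1/4$. The rewards are otherwise independent.

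Set $\lambda_n=\delta=1/(640dT)$. Give each block probability $8\delta$, and give the remaining probability to the best block. Every arm then earns at least $2\delta$ per round, so this policy is feasible for \eqref{eq:lp} with $\epsilon=\delta$. Compared with the best block, it loses at most $16d\delta\Sm$ per round. Hence
\begin{equation}\label{eq:unc}
\Reg(T)\ge\Reg'(T)-\Sm/40,
\end{equation}
where $\Reg'$ is the regret against the best block.

We use the following result \cite[Theorem 5.1 and its proof]{auer2002}. For every $d$-armed bandit algorithm with $d\ge2$ and every $T$, there are Bernoulli arms with means in $[1/2,3/4]$ on which its expected regret against the best mean is at least $\min\{\sqrt{dT},T\}/20$.

An $M$-pick algorithm yields a $d$-armed bandit algorithm as follows. Simulate the picks and the rewards of the last $d$ blocks. Pull arm $i$ when block $i\le d$ is played. In all other rounds, pull arm $1$ and discard the observation. When all $m_i\ge1/2$, the resulting regret is at most $\Reg'(T)/\Sm$. So for some choice of the $m_i$,
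\begin{equation}\label{eq:lb1}
\Reg'(T)\ge\Sm\min\{\sqrt{dT},T\}/20.
\end{equation}

Alternatively, let $m_1=1$ and $m_i=1/4$ for $i>1$. In each of the first $\lfloor K/2\rfloor$ rounds, block $1$ is played with probability at most $1/2$. Thus, if $K\ge2$,
\begin{equation}\label{eq:lb2}
\Reg'(T)\ge\tfrac3{32}\Sm\min\{T,K\}.
\end{equation}
If $K<2$, then $\min\{T,K\}\le\min\{\sqrt{dT},T\}$. In either case, \eqref{eq:lb1} or \eqref{eq:lb2} provides an instance with
\[
\Reg'(T)\ge\tfrac1{20}\Sm\min\big\{T,\max\{\sqrt{dT},K\}\big\}.
\]
This bound is at least $\Sm/20$, so by \eqref{eq:unc}, $\Reg(T)$ is at least half of it. Part 1 follows from $\Sm\sqrt{dT}=\sqrt{N\Sm T/2}$ and $\max\{u/\sqrt2,v\}\ge(u+v)/(1+\sqrt2)$.

\emph{Part 2.} Let $\mc D=\{5,\ldots,N\}$. Let $\mc S$ consist of
\[
\{1,2\}\cup\mc D,\qquad\{3,4\}\cup\mc D,\qquad\{1,3\}\cup\mc D,
\]
and $|\mc S|-3$ subsets of $\mc D$. The arms are independent, and $\lambda_n=1/4$ for all $n$. In the first instance, every arm has mean $\mu=1/2+2\delta$. In the second, the means on $\mc D$ are unchanged, while
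\[
\mu'_1=\mu'_3=\frac{\mu}{1+20\delta},\qquad\mu'_2=\mu'_4=\frac{\mu}{1-20\delta}.
\]
Both instances have slack $\delta$. To see this, play the three displayed subsets with probabilities $(\frac12,\frac12,0)$ in the first instance and $(\frac12-10\delta,\frac12-10\delta,20\delta)$ in the second. We write $\bE'$ and $\Pr'$ for the second instance.

Let $f\in[0,1]$ be the fraction of the first $T$ rounds in which neither of the first two subsets is played. The pull frequencies of arms $2$ and $4$ sum to $1-f$, and those of arms $1$ and $3$ sum to at most $1+f$. Zero violation therefore requires $\mu\,\bE[1-f]\ge1/2$ and $\mu_1'\,\bE'[1+f]\ge1/2$. It follows that
\begin{equation}\label{eq:f}
\bE[f]\le4\delta,\qquad\bE'[f]\ge\frac{16\delta}{1+4\delta}\ge15\delta.
\end{equation}

In each of the first $\lfloor K/4\rfloor$ rounds, the probability of playing one of the first two subsets is at most $1/2$. Hence $4\delta T\ge T\,\bE[f]\ge\frac12\min\{T,\lfloor K/4\rfloor\}$. Since $4\delta<1/2$, this gives the first bound in \eqref{eq:lower}.

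For the second bound, suppose that $T\le10^{-5}/(\delta^2\log(1/\delta))$. Let $\Gamma$ be the likelihood ratio of the second instance to the first for all $4T$ rewards of arms $1$ to $4$, whether observed or not. All means lie in $[0.43,0.57]$, and $|\mu'_n-\mu|\le12\delta$. So $\log\Gamma$ is a sum of $4T$ independent terms, each of absolute value at most $30\delta$. Under $\Pr'$, the mean of each term is a Bernoulli Kullback--Leibler divergence, which is at most $(12\delta)^2/(\mu(1-\mu))\le600\delta^2$. Thus $\bE'[\log\Gamma]\le2400T\delta^2<\log2-1/2$. By Hoeffding's inequality,
\[
{\Pr}'\{\Gamma>2\}\le\exp\Big(-\frac1{28800\,T\delta^2}\Big)\le\delta.
\]
All other randomness has the same distribution in the two instances, so
\[
\bE'[f]\le2\bE[f]+{\Pr}'\{\Gamma>2\}\le9\delta.
\]
This contradicts \eqref{eq:f}.

\end{document}
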